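# On the traveling salesman problem with a matrix of bounded Monge width

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce the Monge width of a symmetric distance matrix. It is at most $k$ if the cities can be split recursively into clusters so that, among any $k+1$ disjoint arcs leaving a cluster, some two satisfy a Monge inequality. For every fixed $k$ we find an optimal tour in polynomial time from the matrix alone. The clusters are not given, and arbitrary ties are allowed. The main step is an approximate recognition algorithm, and the degree of the polynomial is doubly exponential in $k$. In particular, the traveling salesman problem is polynomially solvable if the distances come from an unknown undirected network of bounded treewidth.

*Keywords:* Traveling salesman problem; Monge matrix; Recognition algorithm; Width parameter; Treewidth

## 1. Introduction

An instance of the traveling salesman problem (TSP) consists of a set $V=\{1,\ldots,n\}$ of cities and a distance matrix $C=(c_{ij})$. The goal is a shortest closed tour through all cities. Throughout, $n\geqslant3$ and $C$ is symmetric. We do not assume the triangle inequality, and additions and comparisons of entries count as single steps.

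Many polynomially solvable cases of this NP-hard problem are defined by inequalities on four cities (see [5,12]). The classical example is the class of Monge matrices [22], which satisfy

$$c_{ij}+c_{hl}\leqslant c_{il}+c_{hj}\qquad(i<h,\ j<l).$$

Burkard and Deĭneko [4] considered *relaxed Monge matrices* (RM-matrices). In the symmetric case these only have to satisfy

$$c_{i,i+1}+c_{jl}\leqslant c_{il}+c_{j,i+1}\qquad(j,l>i+1,\ j\neq l).\tag{1}$$

They showed that some optimal tour is pyramidal, i.e., it leaves every set $\{1,\ldots,i\}$ at most once. They also stressed that two features occur together:

1. The structure can be found in polynomial time after the cities have been renumbered.
2. The structure does not fix the optimal tour, which has to be computed by dynamic programming.

Recognition algorithms are also known for permuted Supnick [13], Kalmanson [8] and Demidenko matrices [7]. Each is designed for one system of inequalities, and each leads to pyramidal tours. Dynamic programming reaches much further. It can follow a tree instead of a linear order [6], and it can handle tours that cross every cut a bounded number of times [2,10,20]. Those algorithms, however, receive the tree, the network or the coordinates as input. Here we obtain both features for tree-like structures of any fixed width.

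An *arc* is an ordered pair $e=(e^-,e^+)$ of distinct cities, called its tail and its head. A *matching* is a set of pairwise disjoint arcs. The *gain* of two disjoint arcs is

$$g(e,f)=c_{e^-e^+}+c_{f^-f^+}-c_{e^-f^-}-c_{e^+f^+}.$$

It is symmetric in $e$ and $f$, and it is unchanged if both arcs are reversed. Inequality (1) says that $(i,l)$ and $(i+1,j)$ have nonnegative gain.

A matching is *rigid* if every two of its arcs have negative gain. For a set $E$ of arcs, let $\rho(E)$ be the largest size of a rigid matching in $E$. The function $\rho$ is monotone and subadditive. For $A\subseteq V$, let $\delta(A)$ be the set of arcs with tail in $A$ and head outside $A$. The *width* of $A$ is

$$w(A)=\rho(\delta(A))=w(V\setminus A).$$

A *hierarchy* is obtained from $V$ by recursively splitting every set of at least two cities into two nonempty parts. All sets that occur are its *clusters*, and its width is the largest width of a cluster. The *Monge width* $\operatorname{mw}(C)$ is the smallest width of a hierarchy. It does not depend on the numbering of the cities.

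The sets $\{1,\ldots,i\}$ all have width at most one exactly when every principal submatrix of $C$ is an RM-matrix. This holds for symmetric Monge matrices. For a general set $A$, the condition $w(A)\leqslant1$ is the non-strict form of Buneman's condition on splits [3]. We do not claim that arbitrary RM-, Kalmanson or Demidenko matrices have bounded Monge width.

In Section 2 we solve the TSP in $n^{O(k)}$ time when a hierarchy of width $k$ is given.

Section 3 contains the main result. There is a function $K(k)=2^{2^{O(k)}}$ such that, in $n^{O(K(k))}$ time, one can either construct a hierarchy of width at most $K(k)$ or conclude that $\operatorname{mw}(C)>k$. Hence, **for every fixed $k$, the TSP on symmetric matrices of Monge width at most $k$ is solvable in polynomial time from the matrix alone.**

In Section 4 we bound the Monge width of several classes of matrices. The principal one consists of the shortest-path distances between cities in an undirected network of bounded treewidth. The network may contain any number of vertices that are not cities, and the algorithm never sees it. To our knowledge, no polynomial algorithm was known for this case. For networks of bounded degree, the distances may even carry errors of up to half the shortest edge length.

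## 2. The TSP on matrices with a given hierarchy

We use the tour-improvement technique with the transformation of [4], followed by a standard dynamic program (cf. [6,10,20]).

**Lemma 2.1.** *For every hierarchy of width at most $k$ there is an optimal tour that leaves each cluster at most $k$ times.*

**Proof.** An edge *crosses* a set if exactly one of its ends lies in the set. Among the optimal tours, choose one for which the number of crossing edges, summed over all clusters, is smallest. Orient this tour.

Suppose that it has $k+1$ arcs in $\delta(A)$ for a cluster $A$. These arcs form a matching, so two of them, $e$ and $f$, satisfy $g(e,f)\geqslant0$. Replace them by $(e^-,f^-)$ and $(e^+,f^+)$, and reverse the subpath from $e^+$ to $f^-$. The new tour is again optimal, and it crosses $A$ two times fewer.

Any other cluster $B$ is contained in $A$, contains $A$, or is disjoint from $A$. In each case at most one of the two new edges crosses $B$. Since every tour crosses $B$ an even number of times, the number of crossings of $B$ has not increased. This contradicts the choice of the tour. □

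**Theorem 2.2.** *Given a symmetric matrix and a hierarchy of width at most $k$, an optimal tour can be found in $n^{O(k)}$ time.*

**Proof.** The tour of Lemma 2.1 induces on every cluster $A\neq V$ a partition into at most $k$ paths, where single cities count as paths. Call a partition of $A$ into paths *admissible* if it induces at most $k$ paths on every cluster contained in $A$. Its *pattern* records the ends of each path. There are $n^{O(k)}$ patterns. For each of them we compute a shortest admissible partition, if one exists.

This is trivial for singletons. Let $A$ be split into $A_1$ and $A_2$. An admissible partition of $A$ consists of admissible partitions of $A_1$ and $A_2$ and at most $2k$ edges between their path ends. The two patterns and these edges determine whether the union is a system of at most $k$ paths, and they determine its pattern. It therefore suffices to try $n^{O(k)}$ combinations. For $A=V$ we keep the combinations that form a single cycle. □

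## 3. Recognizing matrices of bounded Monge width

We now turn to the following problem:

> Given a symmetric matrix $C$ and an integer $k\geqslant1$, find a hierarchy whose width is bounded in terms of $k$, or show that $\operatorname{mw}(C)>k$.

In the absence of ties, a counting argument gives an exact answer.

**Proposition 3.1.** *If no two disjoint arcs have gain zero, then in $n^{O(k)}$ time one can find a hierarchy of width at most $k$ or decide that none exists.*

**Proof.** Take any $2k+2$ cities, and orient a shortest perfect matching on them arbitrarily. None of its gains is positive, so it is rigid. Hence no set of width at most $k$ contains all its tails and none of its heads. By Sauer's lemma [21], a family of subsets of $V$ that shatters no set of size $2k+2$ has at most $\sum_{i\leqslant2k+1}\binom ni$ members. This bounds the number of sets of width at most $k$, in $C$ and in every principal submatrix.

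Deleting a city does not increase any width. We can therefore list these sets by adding one city at a time and testing both extensions of every set found so far. Finally, mark the singletons, and repeatedly mark every listed set that is the disjoint union of two marked sets. The required hierarchy exists if and only if $V$ gets marked. □

With ties, all $2^n$ sets may have width at most one, as they do for the zero matrix. Ties cannot simply be perturbed away, because every matrix is, up to scaling, a small perturbation of the zero matrix. They are also typical of networks: four cities whose mutual shortest paths share a vertex give gain zero.

We shall cover every cut of small width by a bounded number of arc sets, which are drawn from a list of polynomial size and have bounded $\rho$. The hierarchy is then built from the top down.

The top-down scheme goes back to Robertson and Seymour [19]. It was adapted to submodular width functions by Oum and Seymour [17] and to the tree-independence number by Dallard et al. [11]. The idea of replacing unknown sets by a few supersets is the container method (see [1,9]). Our function $w$ is not submodular: take $n=5$, $c_{12}=1$, all other distances zero, and the sets $\{1,3\}$ and $\{2,3\}$. The next lemma takes the place of submodularity.

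We use Ramsey's theorem in the following form [14]: if the pairs of a set of $4^r$ elements are colored with two colors, then all pairs of some $r+1$ elements have the same color.

**Lemma 3.2.** *Let $e_1,\ldots,e_s,f_1,\ldots,f_s$ be pairwise disjoint arcs, and put $a_i=(e_i^-,f_i^-)$ and $b_i=(e_i^+,f_i^+)$. Suppose that $\rho(\{a_1,\ldots,a_s\})\leqslant r$, $\rho(\{b_1,\ldots,b_s\})\leqslant r$ and $s\geqslant4^r$. Then for some $i\neq j$,*

$$g(e_i,e_j)+g(f_i,f_j)\geqslant g(e_i,f_i)+g(e_j,f_j).\tag{2}$$

**Proof.** Expanding the gains gives the identity

$$g(e_i,e_j)+g(f_i,f_j)-g(e_i,f_i)-g(e_j,f_j)=g(a_i,a_j)+g(b_i,b_j).$$

If (2) always failed, every pair $\{i,j\}$ would satisfy $g(a_i,a_j)<0$ or $g(b_i,b_j)<0$. By Ramsey's theorem, $r+1$ of the arcs $a_i$ or $r+1$ of the arcs $b_i$ would form a rigid matching. □

**Lemma 3.3.** *Let $\operatorname{mw}(C)\leqslant k$, and let $P,Q\subseteq V$ be disjoint and nonempty. Then some set of width at most $k$ contains at least a third of $P$ and avoids at least a third of $Q$.*

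**Proof.** In a hierarchy of width at most $k$, take a minimal cluster $A$ that contains at least a third of one of the two sets. If $A$ is a singleton, it avoids the other set. Otherwise each of its two parts contains less than a third of the other set, so $A$ avoids at least a third of that set. Hence $A$ or $V\setminus A$ is as required. □

From now on put

$$t=9\cdot4^k,\qquad m=4\,t^{3t^2}.$$

Let $\Gamma$ be the set of all gains that occur in $C$, so that $|\Gamma|\leqslant n^4$. A *test* is a pair $(F,\varphi)$, where $F$ is a matching of $t$ arcs and $\varphi\colon F\to\Gamma$ satisfies

$$\varphi(f)+\varphi(f')\geqslant g(f,f')\qquad\text{for all distinct }f,f'\in F.\tag{3}$$

Let $E(F,\varphi)$ be the set of arcs $e$ that are disjoint from all arcs of $F$ and satisfy

$$g(e,f)\geqslant\varphi(f)\qquad\text{for all }f\in F.\tag{4}$$

For $U\subseteq V$, let $E(U)$ be the set of arcs with at least one end in $U$. The *basic sets* are the sets $E(F,\varphi)$ for all tests and the sets $E(U)$ with $|U|\leqslant2t$. They can be listed in $n^{O(t)}$ time.

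**Lemma 3.4.** *If $\operatorname{mw}(C)\leqslant k$, then $\rho(E)\leqslant2t$ for every basic set $E$.*

**Proof.** This is clear for $E(U)$. Suppose that $E(F,\varphi)$ contains a rigid matching $S$ of $t$ arcs.

Apply Lemma 3.3 to the tails of $S$ and the tails of $F$. We obtain a set $A$ of width at most $k$ and subsets $S'\subseteq S$, $F'\subseteq F$ of size $t/3$, such that $A$ contains the tails of $S'$ and avoids the tails of $F'$. Apply the lemma again to the heads of $S'$ and of $F'$. This yields a set $A'$ of width at most $k$ and distinct arcs $e_i\in S'$, $f_i\in F'$ for $i=1,\ldots,4^k$, with

$$(e_i^-,f_i^-)\in\delta(A),\qquad(e_i^+,f_i^+)\in\delta(A').$$

By Lemma 3.2, (4) and (3), some $i\neq j$ satisfy

$$g(e_i,e_j)\geqslant\varphi(f_i)+\varphi(f_j)-g(f_i,f_j)\geqslant0.$$

This contradicts the rigidity of $S$. □

The following lemma is the heart of the algorithm. The point is that $m$ depends neither on $n$ nor on the entries of $C$.

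**Lemma 3.5.** *If $w(A)\leqslant k$, then $\delta(A)$ is contained in a union of at most $m$ basic sets.*

**Proof.** We construct a rooted tree whose nodes are subsets of $\delta(A)$. The root, on level 1, is $J_1=\delta(A)$. Along each branch $J_1\supseteq J_2\supseteq\cdots$ we also define numbers $\lambda_1,\lambda_2,\ldots$ and arcs $f_1,f_2,\ldots$ Consider a node $J_i$ on a level $i\leqslant t^2$.

If $J_i$ contains no matching of $t$ arcs, let $U$ be the set of cities of a maximal matching in $J_i$. Then $J_i$ is contained in the basic set $E(U)$, and the node gets no children.

Otherwise, choose a matching $F\subseteq J_i$ of $t$ arcs for which

$$\lambda_i:=\max\{g(f,f')\mid f,f'\in F,\ f\neq f'\}$$

is as small as possible. Since $t>k$, the matching $F$ is not rigid. Moreover, the nodes shrink along a branch. Therefore

$$0\leqslant\lambda_1\leqslant\lambda_2\leqslant\cdots\leqslant\lambda_i.\tag{5}$$

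In particular, $F$ and the constant function $\varphi\equiv\lambda_i$ form a test. At this node we use the two basic sets $E(F,\varphi)$ and $E(U)$, where $U$ is the set of cities of $F$.

Every arc $e\in J_i$ outside these two sets is disjoint from the arcs of $F$ and satisfies $g(e,f)<\lambda_i$ for some $f\in F$. Fix one such $f$ for each $e$, and let $p\leqslant i$ be the smallest index with $g(e,f)<\lambda_p$. Group these arcs by the pair $(f,p)$. Every nonempty group becomes a child $J_{i+1}$, and on the branches through this child we put $f_i=f$. There are at most $t^3$ children.

By construction and by (5), we have $f_i\in J_i$ and the following two properties:

(a) Every $e\in J_{i+1}$ is disjoint from $f_i$ and satisfies $g(e,f_i)<\lambda_i$.

(b) For each $l\leqslant i$, the inequality $g(e,f_i)\geqslant\lambda_l$ holds either for all $e\in J_{i+1}$ or for none.

Nodes on level $t^2+1$ get no children. We claim that such a node $J$ lies in a single basic set. The arcs $f_1,\ldots,f_{t^2}$ of its branch satisfy $f_j\in J_{i+1}$ whenever $i<j$. By (a), they form a matching and are disjoint from all arcs of $J$. Divide them into $t$ consecutive blocks of $t$ arcs, and let $l_b=(b-1)t+1$ be the first index of block $b$.

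Block $b$ is a matching of $t$ arcs in $J_{l_b}$. By the minimality of $\lambda_{l_b}$, it contains arcs $f_i,f_j$ with $i<j$ and $g(f_j,f_i)\geqslant\lambda_{l_b}$. Write $i_b=i$. Since $f_j\in J_{i+1}$, $J\subseteq J_{i+1}$ and $l_b\leqslant i$, property (b) gives

$$g(e,f_{i_b})\geqslant\lambda_{l_b}\qquad\text{for all }e\in J.\tag{6}$$

Let $F^*=\{f_{i_1},\ldots,f_{i_t}\}$ and $\varphi^*(f_{i_b})=\lambda_{l_b}$. For $a<b$ we have $i_a<l_b$, so (a) and (5) imply

$$g(f_{i_a},f_{i_b})<\lambda_{i_a}\leqslant\lambda_{l_b}\leqslant\varphi^*(f_{i_a})+\varphi^*(f_{i_b}).$$

Thus $(F^*,\varphi^*)$ is a test, and $J\subseteq E(F^*,\varphi^*)$ by (6). This proves the claim.

Every arc of a node is now either covered at that node or passed on to a child. The tree has at most $\sum_{i=0}^{t^2}t^{3i}\leqslant2t^{3t^2}$ nodes, and each node uses at most two basic sets. □

We can now state the algorithm. Put

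$$q=2tm+m^2\,16^t,\qquad K=K(k)=6(q+k).$$

Note that $K=2^{2^{O(k)}}$.

**Recognition algorithm**

*Input:* A symmetric matrix $C$ and an integer $k\geqslant1$.

*Output:* A hierarchy of width at most $K$, or the answer "$\operatorname{mw}(C)>k$".

*Step 0:* Start with the single cluster $V$.

*Step 1:* If every cluster of at least two cities has been split, output the hierarchy and STOP. Otherwise choose an unsplit cluster $W$ with $|W|\geqslant2$, and find a largest rigid matching $M\subseteq\delta(W)$.

*Step 2:* If $|M|<K$, split $W$ into an arbitrary city and the rest, and go to Step 1.

*Step 3:* Try all pairs of disjoint sets $M_1,M_2\subseteq M$ of size $q$ and all unions $E$ of at most $m$ basic sets. For each choice, let $B$ consist of the cities of $M_1$ and all cities reachable from them along arcs not in $E$. The choice is *successful* if $B$ contains no city of $M_2$.

*Step 4:* Take any successful choice, and put $W_1=W\cap B$ and $W_2=W\setminus B$. If there is no successful choice, or if $W_1$ or $W_2$ has width greater than $K$, answer "$\operatorname{mw}(C)>k$" and STOP. Otherwise split $W$ into $W_1$ and $W_2$, and go to Step 1.

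**Theorem 3.6.** *For every symmetric matrix $C$ and every $k\geqslant1$, the recognition algorithm runs in $n^{O(K)}$ time. It either returns a hierarchy of width at most $K$ or correctly reports that $\operatorname{mw}(C)>k$.*

**Proof.** First, every cluster that is created has width at most $K$. We have $w(V)=0$. In Step 2, a singleton has width at most one, and $w(W\setminus\{v\})\leqslant w(W)+1$ because a matching has at most one arc with head $v$. In Step 4 the widths are checked. The sets $W_1$ and $W_2$ are nonempty, since they contain the tails of $M_1$ and $M_2$, respectively.

There are at most $n-1$ splits. Finding $M$ and checking the widths by enumeration takes $n^{O(K)}$ time. Step 3 examines at most $4^Kn^{O(tm)}$ choices, and $tm\leqslant K$. This proves the time bound.

It remains to show that the algorithm does not stop in Step 4 if $\operatorname{mw}(C)\leqslant k$. At that point $w(W)=|M|=K$.

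*A successful choice exists.* Divide the tails of $M$ into two halves and apply Lemma 3.3. We get a set $A$ of width at most $k$ that contains at least $q+k$ of the tails and avoids at least $q+k$ of them. As $M$ is rigid, at most $k$ of its arcs leave $A$ and at most $k$ enter $A$. Hence $M$ contains a set $M_1$ of $q$ arcs with both ends in $A$, and a set $M_2$ of $q$ arcs with both ends outside $A$. By Lemma 3.5, one of the unions $E$ contains $\delta(A)$. For this choice $B\subseteq A$, so the choice is successful.

*Every successful choice passes the check.* By the definition of $B$ we have $\delta(B)\subseteq E$. By Lemma 3.4, the set $\delta(B)$ can thus be divided into at most $m$ classes, each with $\rho\leqslant2t$. Reversing the arcs shows the same for $\delta(V\setminus B)$. The roles of $(B,W_1,M_1)$ and $(V\setminus B,W_2,M_2)$ below are therefore interchangeable, and it suffices to bound $w(W_1)$.

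Let $N\subseteq\delta(W_1)$ be a rigid matching. At most $2tm$ of its arcs leave $B$. The remaining arcs form a set $N'$, and their heads lie in $B\setminus W$. Since $N'$ lies inside $B$ and $M_2$ lies outside $B$, the union $N'\cup M_2$ is a matching in $\delta(W)$.

Form a bipartite graph on $N'\cup M_2$ by joining $e\in N'$ to $f\in M_2$ whenever $g(e,f)\geqslant0$. Suppose that this graph has $m^2\,16^t$ disjoint edges $e_if_i$. All arcs $(e_i^-,f_i^-)$ and $(e_i^+,f_i^+)$ belong to $\delta(B)$. By the pigeonhole principle, there are $16^t=4^{2t}$ indices for which the first arcs lie in a common class and the second arcs lie in a common class. Lemma 3.2 with $r=2t$ gives $i\neq j$ with

$$0>g(e_i,e_j)+g(f_i,f_j)\geqslant g(e_i,f_i)+g(e_j,f_j)\geqslant0,$$

where the strict inequality holds because $N'$ and $M_2$ are rigid. This is a contradiction.

By König's theorem, the bipartite graph has a vertex cover of size less than $m^2\,16^t$. Removing this cover from $N'\cup M_2$ leaves a rigid matching in $\delta(W)$. Consequently

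$$K=w(W)\geqslant(|N|-2tm)+q-m^2\,16^t=|N|,$$

and so $w(W_1)\leqslant K$. □

Theorems 2.2 and 3.6 together give our main result.

**Theorem 3.7.** *For every fixed $k$ there is a polynomial algorithm that receives only a symmetric matrix $C$ and either returns an optimal tour or correctly reports that $\operatorname{mw}(C)>k$. Its running time is $n^{O(K(k))}$, where $K(k)=2^{2^{O(k)}}$.*

A returned tour is optimal whether or not $\operatorname{mw}(C)\leqslant k$, because the width of the hierarchy has been verified.

Two questions remain open. Can the exponent $O(k)$ of Proposition 3.1 be reached in the presence of ties? Can the inequality $\operatorname{mw}(C)\leqslant k$ be decided exactly in polynomial time for every fixed $k$?

## 4. The TSP with network distances and other specially structured matrices

Let $G$ be a connected undirected graph with nonnegative edge lengths and shortest-path distance $d$, and let the cities be distinct vertices of $G$. A *tree decomposition* of $G$ assigns a bag of vertices to each node of a tree. The two ends of every edge must share a bag, and the bags containing any given vertex must form a nonempty subtree. The *treewidth* of $G$ is at most $\tau$ if this is possible with bags of size at most $\tau+1$.

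**Proposition 4.1.** *Let $G$ have treewidth at most $\tau$.*

*(i) If $c_{ij}=d(i,j)$ for all distinct cities $i,j$, then $\operatorname{mw}(C)\leqslant\tau+1$.*

*(ii) Suppose that $G$ has maximum degree $D$ and that all edges have length at least $\ell$. If $C$ is symmetric and $|c_{ij}-d(i,j)|\leqslant\ell/2$ for all distinct cities $i,j$, then $\operatorname{mw}(C)\leqslant2D(\tau+1)$.*

**Proof.** By copying bags, we may assume that the decomposition tree is rooted, that every node has at most two children, and that every city is assigned its own leaf, whose bag contains it. For a node $x$, let $A_x$ be the set of cities assigned to leaves in the subtree of $x$. The distinct nonempty sets $A_x$ form a hierarchy.

For every arc in $\delta(A_x)$ fix a shortest path from its tail to its head. The bags that meet this path form a subtree, with nodes inside and outside the subtree of $x$. Hence the path meets the bag of $x$.

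(i) Among any $\tau+2$ disjoint arcs of $\delta(A_x)$ there are two, $e$ and $f$, whose paths share a vertex $z$. Then

$$c_{e^-f^-}+c_{e^+f^+}\leqslant d(e^-,z)+d(z,f^-)+d(e^+,z)+d(z,f^+)=c_{e^-e^+}+c_{f^-f^+},$$

so $g(e,f)\geqslant0$.

(ii) Each path uses one of the at most $D(\tau+1)$ edges incident with the bag of $x$. Among more than $2D(\tau+1)$ disjoint arcs, the paths of two traverse the same edge $yz$ in the same direction, say from $y$ to $z$. Joining their tails through $y$ and their heads through $z$ shows that their gain with respect to $d$ is at least $2\ell$. The four errors reduce it by at most $2\ell$. □

**Corollary 4.2.** *For every fixed $\tau$, the TSP is polynomially solvable on the distance matrices of cities in undirected networks of treewidth at most $\tau$, even if only the matrix is given. For fixed $\tau$ and $D$, the same holds for the perturbed matrices of Proposition 4.1(ii).*

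The corollary applies, for instance, to the rectangular warehouses of Ratliff and Rosenthal [18] and to rectilinear distances between points on a fixed number of horizontal lines. The algorithm does not reconstruct the network. In the perturbed case it returns a tour that is exactly optimal for the perturbed matrix.

Two known solvable cases of a quite different kind also have bounded Monge width.

**Proposition 4.3.** *Let $C$ be symmetric.*

*(i) Suppose that there are reals $x_1,\ldots,x_n$ and $h>0$ with $|x_i-x_j|\leqslant c_{ij}\leqslant|x_i-x_j|+h$ for all $i\neq j$. If every closed interval of length $h$ contains $x_i$ for at most $r$ cities $i$, then $\operatorname{mw}(C)\leqslant r+1$.*

*(ii) Suppose that $C$ is nonnegative and that among any $\alpha+1$ cities some two have distance zero. Then $\operatorname{mw}(C)<4^\alpha$.*

**Proof.** (i) Number the cities so that $x_1\leqslant\cdots\leqslant x_n$. The singletons and the sets $A=\{1,\ldots,i\}$ form a hierarchy. A matching in $\delta(A)$ has at most $r$ arcs whose heads have coordinates in $[x_i,x_i+h]$. Any two other arcs $e,f$ of the matching satisfy

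$$g(e,f)\geqslant2\bigl(\min\{x_{e^+},x_{f^+}\}-\max\{x_{e^-},x_{f^-}\}\bigr)-2h\geqslant0.$$

Hence $w(A)\leqslant r+1$.

(ii) For any two arcs of a rigid matching, the tails or the heads have positive distance. If the matching had $4^\alpha$ arcs, Ramsey's theorem would give $\alpha+1$ cities at pairwise positive distances. □

Part (i) covers sparse Euclidean point sets in a strip of fixed width, which were studied by Alkema, de Berg and Kisfaludi-Bak [2]. They use the same exchange of long edges. Part (ii) covers the Hamiltonian cycle problem in graphs of bounded independence number [15,16]. The specialized algorithms of [2,15] are much faster than ours.

Finally, bounded Monge width survives several operations that destroy a representation by a network or by points.

**Proposition 4.4.** *Let $C$ and $C'$ be symmetric.*

*(i) Replacing $c_{ij}$ by $c_{ij}+u_i+u_j$, for arbitrary reals $u_i$, does not change the Monge width.*

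*(ii) Adding $r$ cities with arbitrary symmetric distances increases the Monge width by at most $r$.*

*(iii) If one hierarchy has width at most $k$ for both $C$ and $C'$, then $\operatorname{mw}(C+C')<4^k$.*

**Proof.** (i) All gains are unchanged.

(ii) Add the cities one at a time, and split each new city off at the top of the hierarchy. At most one arc of a matching is incident with the new city.

(iii) Two arcs with negative gain for $C+C'$ have negative gain for $C$ or for $C'$. By Ramsey's theorem, a matching of $4^k$ arcs that is rigid for $C+C'$ contains $k+1$ arcs that form a rigid matching for $C$ or for $C'$. □

By (iii), Theorem 3.7 applies to the sum of the shortest-distance matrix and the fastest-time matrix of one unknown network of bounded treewidth. By (ii), it tolerates any fixed number of exceptional cities, which need not be identified. Adding one auxiliary city also shows that a shortest Hamiltonian path between two prescribed cities can be found in polynomial time for symmetric matrices of bounded Monge width.
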